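# The Age–Controllability Trade-off in Poisson Control Networks: Matching Bounds in the Run Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the trade-off between information freshness and control latency in a static Poisson network with Rayleigh fading, fixed density and path-loss exponent $\alpha>2$. A block is controllable when it contains $v$ consecutive successful transmissions. Let $\bar D$ be the mean time between a link's controllable blocks and $\bar A$ the time-average age of its last reception, both averaged over links. Every causal policy that does not see the current fading, even a centralized one, satisfies $\bar D=\Omega(v^{1+2/\alpha})$ and $\bar A\bar D=\Omega(\Psi)$. At fixed transmit power, $\Psi$ is $v^{1+4/\alpha}$ for $\alpha<4$, $v^2\log^2v$ for $\alpha=4$, and $v^2$ for $\alpha>4$. For open-loop fixed-power access, $\Psi=v^{2+2/\alpha}$. With power control, $\Psi=v^2$ for every $\alpha$. For low noise and block lengths between $v$ and $2v$, distributed policies match these bounds at every age budget above a constant. They need a common clock and at most one interference reading per block, but no locations. By comparison, slotted Aloha has control latency exponential in $v$.

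**Index Terms.** Age of information, block controllability, converse bounds, power control, stochastic geometry.

## I. Introduction

Controllers that share a wireless channel make two different demands on it. Fresh information requires every link to succeed often. Steering a plant requires one link to succeed $v$ times in a row, where $v$ is the controllability index. A long run survives only if nearby links hold back, and their information ages while they do.

Das, Ghatak, Quan and Joseph [1] formulated this conflict for Poisson networks and balanced it numerically within a three-parameter Aloha family. We ask how much any access policy can improve on that family, and how much of the conflict is unavoidable.

### A. Related Work

Block controllability in Poisson networks was introduced in [2], which analyzes block and slotted Aloha. The closest work to ours is [1]. It adds age metrics, the peak control latency, and priority for controllers that have not yet been controllable. Both papers evaluate specified policies, and neither bounds what other policies can achieve.

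Haenggi and Smarandache [3] computed the joint success probability of several Aloha transmissions in a static Poisson network. Baccelli and Błaszczyszyn [4] studied the mean time to one success. We use both kinds of calculation. Access probabilities adapted to the local geometry were developed for fairness in [5] and for peak age in [6], without a run requirement.

Lower bounds on age that hold for all schedulers appear in [7], [8], where interference is described by feasible activation sets. We borrow their use of the Cauchy–Schwarz inequality and the associated square-root allocation. Our spacing argument is in the spirit of Gupta and Kumar [9]. Our policies draw on guard zones [10] and random power control [11]. To our knowledge, no earlier work gives matching bounds for age and run latency jointly.

### B. Contributions

All results concern the dependence on $v$, with the density, link length, decoding threshold and $\alpha$ fixed.

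- We bound the control latency, and its product with the time-average age, from below. The bounds allow the scheduler to know every location and all past fading, and to abandon or protect runs adaptively.
- We prove a polynomially stronger bound for open-loop fixed-power access.
- We construct distributed policies that match every bound when the noise is low and the block length lies between $v$ and $2v$. At fixed power, it suffices to transmit with probability inversely proportional to the square root of the sensed interference, suitably clipped.
- We identify a transition at $\alpha=4$. In the same regime, power control improves the order of the trade-off if and only if $\alpha\le4$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$, the threshold $\gamma$ and the density $\lambda$, with the link length as the unit of distance.

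## II. Network Model

We use the dipole model of [1]. Controllers $X_i$ form a homogeneous Poisson point process of density $\lambda$ in the plane. Actuator $Y_i$ lies at unit distance from $X_i$ in an independent uniform direction. The whole configuration, denoted $\Phi$, does not change over time.

### A. Propagation and Transmission Success

In slot $t$, controller $i$ uses a fraction $P_i(t)\in[0,1]$ of the maximum power $\xi$. The fading power gains $h_{ji}(t)$ from controller $j$ to actuator $i$ are independent unit exponentials. With noise power $N_o$, define
$$g_{ji}=\gamma|X_j-Y_i|^{-\alpha},\qquad \nu=\gamma N_o/\xi .$$
Let $G_i(t)=1$ if the signal to interference plus noise ratio of link $i$ exceeds $\gamma$, and $G_i(t)=0$ otherwise.

Let $\mathcal F_t$ be generated by $\Phi$, the policy's randomization and all fading before slot $t$. A *policy* is any choice of $\mathcal F_t$-measurable powers. Given $\mathcal F_t$, the variables $G_i(t)$ are independent across links, and $\mathbb P(G_i(t)=1\mid\mathcal F_t)=e^{-H_i(t)}$, where
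$$H_i(t)=\frac{\nu}{P_i(t)}+\sum_{j\ne i}\log\Big(1+g_{ji}\frac{P_j(t)}{P_i(t)}\Big). \tag{1}$$
We set $H_i(t)=\infty$ if $P_i(t)=0$.

The typical link has index $0$ and its actuator at the origin. We use two standard formulas for the other controllers [12]. The generating functional is
$$\mathbb E\prod_j u(X_j)=\exp\Big(\lambda\int(u-1)\Big),$$
valid if $0\le u\le1$ or $u\ge1$, also with independent marks. The Mecke formula is $\mathbb E\sum_jF(X_j,\Phi)=\lambda\int\mathbb EF(x,\Phi\cup\{x\})\,dx$ for $F\ge0$.

### B. Policy Classes

We compare three nested classes.

- **Power-controlled (PC):** all policies.
- **Fixed-power (FP):** policies with $P_i(t)\in\{0,1\}$. This class contains the policies of [1], [2].
- **Open-loop (OL):** fixed-power policies whose access sequences are i.i.d. across links given a shared random variable $\omega$. The sequences and $\omega$ are jointly independent of $\Phi$ and the fading. This class contains block Aloha, slotted Aloha and any synchronized mixture of the two.

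## III. Limits of Communication–Control Co-design

Time is divided into blocks of $T\ge v\ge2$ slots. As in [1], a block is *controllable* for link $i$ if $G_i$ has $v$ consecutive ones in it.

**Definition 1 (Control latency).** Let $N_i(t)$ count the controllable blocks of link $i$ within $[0,t)$. Its control latency is
$$D_i=\limsup_{t\to\infty}\frac{t}{\mathbb E[N_i(t)\mid\Phi]}.$$

This is the long-run mean of the peak control latency of [1] for one link, measured in slots.

**Definition 2 (Age).** Let $\Delta_i(t)=t-\max\{\tau<t:G_i(\tau)=1\}$, with $G_i(-1)=1$. The age of link $i$ is
$$A_i=\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\mathbb E[\Delta_i(\tau)\mid\Phi].$$

The peaks of $\Delta_i$ are the latencies between consecutive successes. The peak latency of [1] records only the peaks that cross a block boundary. We average over all slots, so that silence inside a block also counts. Our lower bounds concern this time average.

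With $B_n$ the disc of radius $n$ about the origin, the network metrics are
$$\bar A=\limsup_{n\to\infty}\frac{\mathbb E\sum_{X_i\in B_n}A_i}{\lambda\pi n^2},\qquad \bar D=\limsup_{n\to\infty}\frac{\mathbb E\sum_{X_i\in B_n}D_i}{\lambda\pi n^2}.$$
For translation-invariant policies they equal $\mathbb EA_0$ and $\mathbb ED_0$.

Put $\varphi(r)=1/\max(1,r)$ and, for $s\ge1$,
$$L_\beta(s)=\int_{|x|\le s^{1/\alpha}}\varphi(|x|)^{\beta/2}\,dx .$$
The three trade-offs are governed by $\Psi_{\rm OL}=v^{2+2/\alpha}$, $\Psi_{\rm PC}=v^2$ and
$$\Psi_{\rm FP}=v^2L_\alpha(v)^2\asymp\begin{cases}v^{1+4/\alpha},&2<\alpha<4,\\ v^2\log^2v,&\alpha=4,\\ v^2,&\alpha>4.\end{cases}$$

### A. Converse Analysis

An adaptive scheduler can start many runs and protect only those that have been lucky so far. We first show that, even so, completed runs can be charged to intervals of low interference.

For the class FP, set $\beta=\alpha$ and $w_{ji}=\log(1+g_{ji})$. For PC, set $\beta=2\alpha$ and $w_{ji}=\log(1+g_{ji}g_{ij})$. Define
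$$W_i(t)=\sum_{j\ne i}w_{ji}G_j(t),\qquad K=\log 64 .$$
Link $i$ *holds* an interval $J$ if it succeeds in every slot of $J$. It is *protected* on $J$ if it holds $J$ and both $\sum_{t\in J}H_i(t)$ and $\sum_{t\in J}W_i(t)$ are at most $K$.

**Lemma 1.** *Consider a window of $2^M$ slots starting at $t_0$, and let $J_k=[t_0+2^k,t_0+2^{k+1})$. Under any policy of the class,*
$$\mathbb P(i\text{ holds the window}\mid\Phi)\le32^{-M}+\sum_{k=0}^{M-1}32^{k+1-M}\,\mathbb P(i\text{ is protected on }J_k\mid\Phi).$$

*Proof.* See Appendix A.

Call link $i$ *regular* if $\sum_{j\ne i}\varphi(|X_j-X_i|)^\alpha\le c_2$ and, for every $x\ge1$, at least $c_1x^2$ other controllers lie within distance $x$ of $X_i$. Almost surely the sum is finite and the count divided by $x^2$ tends to $\lambda\pi$. The infimum of this ratio over $x\geq1$ is therefore positive whenever a neighbor lies within distance one. Hence we can fix $c_1,c_2>0$ so that the typical link is regular with some probability $\varepsilon>0$.

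The next lemma shows that protected links are sparse and that they age their neighbors.

**Lemma 2.** *Let $J$ be an interval of $s$ slots and $R=s^{1/\alpha}$. On every sample path:*

*(a) each disc of radius $R$ contains at most $C$ controllers that are protected on $J$;*

*(b) if $i$ is regular and protected on $J$, then*
$$\sum_{j:\,|X_j-X_i|\le R}\ \sum_{t\in J}\Delta_j(t)\ge c\,\psi(s),\qquad\text{where }\psi(s)=s^2L_\beta(s)^2 .$$

*Proof.* See Appendix B.

**Theorem 1.** *For all $T\ge v\ge2$ and $\nu\ge0$, every policy satisfies*
$$\bar D\ge c\,v^{1+2/\alpha}\qquad\text{and}\qquad\bar A\bar D\ge c\,\Psi_{\rm PC}.$$
*Every fixed-power policy also satisfies $\bar A\bar D\ge c\,\Psi_{\rm FP}$.*

*Proof.* Since $\bar A\ge1$, we may assume $\bar D<\infty$. Let $S=2^M$ be the largest power of two with $2S\le v+1$, so that $S>v/4$. Divide time into windows of $S$ slots. Every run of $v$ successes contains a whole window. Thus $N_i(t)$ is at most the number of windows in $[0,t)$ that $i$ holds.

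Fix $\Phi$, a radius $n\ge v$ and one window. Let $Z$ be the sum of $\Delta_j(t)$ over that window and over all $X_j\in B_{2n}$. Sum Lemma 2(b) over the regular links in $B_n$ that are protected on $J_k$. By Lemma 2(a), each $j$ is counted at most $C$ times. So there are at most $CZ/\psi(2^k)$ such links.

Since $\varphi$ is nonincreasing, rescaling the integral gives $L_\beta(2s)\le2^{2/\alpha}L_\beta(s)$. Hence $\psi(2s)\le16\psi(s)$. Also, $Z\ge|\Phi\cap B_n|$. By Lemma 1, the expected number of regular links in $B_n$ that hold the window is at most
$$\frac{C\,\mathbb E[Z\mid\Phi]}{\psi(S)}\Big(32^{-M}16^M+\sum_{k<M}32^{k+1-M}16^{M-k}\Big)\le\frac{C\,\mathbb E[Z\mid\Phi]}{\psi(v)}.$$
Summing over the windows in $[0,t)$, dividing by $t$ and letting $t\to\infty$ gives
$$\sum_{X_i\in B_n,\ i\text{ regular}}\frac1{D_i}\le\frac C{\psi(v)}\sum_{X_j\in B_{2n}}A_j. \tag{2}$$
By the Cauchy–Schwarz inequality,
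$$(\varepsilon\lambda\pi n^2)^2\le\mathbb E\Big[\sum_{X_i\in B_n}D_i\Big]\ \mathbb E\Big[\sum_{X_i\in B_n,\ i\text{ regular}}\frac1{D_i}\Big]. \tag{3}$$
Together, (2) and (3) give $\bar A\bar D\ge c\,\psi(v)$. For FP, $\psi(v)=\Psi_{\rm FP}$. For PC, $\psi(v)\ge v^2$.

For the latency bound, cover $B_n$ by $Cn^22^{-2k/\alpha}$ discs of radius $2^{k/\alpha}$. By Lemmas 1 and 2(a), the expected number of links in $B_n$ that hold a window is at most
$$32^{-M}|\Phi\cap B_n|+Cn^2\sum_{k<M}32^{k+1-M}2^{-2k/\alpha}\le CS^{-2/\alpha}\big(n^2+|\Phi\cap B_n|\big).$$
Therefore $\mathbb E\sum_{X_i\in B_n}1/D_i\le Cn^2S^{-1-2/\alpha}$, and (3) completes the proof. ∎

An open-loop controller cannot tell whether a run is in progress nearby. It must hold back in either case, which raises the bound.

**Theorem 2.** *For all $T\ge v\ge2$ and $\nu\ge0$, every open-loop policy satisfies $\bar A\bar D\ge c\,\Psi_{\rm OL}$.*

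*Proof.* See Appendix C.

### B. Order-Optimal Access

At fixed power, the Cauchy–Schwarz step behind Lemma 2(b) is tight when a neighbor at distance $r$ transmits at a rate proportional to $r^{\alpha/2}$. The interference that this neighbor receives from the run is of order $r^{-\alpha}$, so one reading is enough to set its rate.

We describe the policy for $T=v$. Let
$$\sigma=\tfrac12v^{-2/\alpha},\qquad L=L_\alpha(v),\qquad\eta=\tfrac12+\tfrac1\alpha\in(2/\alpha,1).$$

**Algorithm 1 (Graded back-off, with integer parameter $m\ge1$).** All links repeat a common cycle of one *control block* followed by $m$ *freshness blocks*.

1. In freshness blocks, use slotted Aloha with probability $1/2$ at full power.
2. At the start of a control block, each controller independently becomes a *runner* with probability $\sigma$. Runners transmit at full power throughout the block.
3. Non-runners are silent in the first slot. In the FP and PC versions, actuator $j$ measures the scaled interference $I_j=\sum_{i\text{ runner}}h_{ij}g_{ij}$ in that slot and feeds it back to its controller.
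4. In each remaining slot, non-runner $j$ acts independently as follows.
   - **OL:** Stay silent.
   - **FP:** Transmit with probability $a_j=\big(2vL\sqrt{\min\{1,I_j+1/v\}}\big)^{-1}$.
   - **PC:** Stay silent if $I_j>1$. Otherwise draw a power $P_j\in\{0\}\cup[1/v,1]$ with $\mathbb P(P_j\ge x)=1/(2vx^\eta)$ for $1/v\le x\le1$.

**Theorem 3.** *Let $T=v\ge2$ and $\nu v\le1$. For each class $\mathcal C\in\{\mathrm{OL},\mathrm{FP},\mathrm{PC}\}$, the corresponding version of Algorithm 1 satisfies*
$$\bar D\le C(m+1)v^{1+2/\alpha},\qquad\bar A\le C+\frac{C\,\Psi_{\mathcal C}}{(m+1)v^{1+2/\alpha}}.$$

*Proof.* See Appendix D.

Let $D^*_{\mathcal C}(A)$ be the infimum of $\bar D$ over the policies in $\mathcal C$ with $\bar A\le A$. The three theorems determine its order.

**Theorem 4 (Trade-off law).** *There is a constant $A_*=A_*(\alpha,\gamma,\lambda)$ such that, for $2\le v\le T\le2v$, $\nu T\le1$, every $A\ge A_*$ and each of the three classes,*
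$$c\max\Big\{v^{1+2/\alpha},\frac{\Psi_{\mathcal C}}A\Big\}\le D^*_{\mathcal C}(A)\le C\max\Big\{v^{1+2/\alpha},\frac{\Psi_{\mathcal C}}A\Big\}.$$

*Proof.* The lower bound follows from Theorems 1 and 2. For $T=v$, let $C$ be the constant of Theorem 3, and take $A_*=2C$ and $m=\lceil2C\Psi_{\mathcal C}/(Av^{1+2/\alpha})\rceil$. For $v<T\le2v$, run the algorithm with $T$ in place of $v$. This changes the upper bound by a factor of at most $16$. ∎

**Remark 1.** Some restriction on the noise is necessary. By (1), any $v$ given slots all succeed with probability at most $e^{-\nu v}$, so every policy has $\bar D\ge e^{\nu v}$.

**Remark 2.** The peak age of [1] includes the wait for the next once-per-block state sample, so it always exceeds $T$. Under the assumptions of Theorem 3 with $m=1$, the fraction of blocks with a success is at least $p/2$, where $\mathbb E[1/p]\le C$ (Appendix D). The mean of that peak age is then $O(v)$, while $\bar D=O(v^{1+2/\alpha})$. Those two metrics can thus be order-optimal together. The conflict in Theorem 4 comes from the gaps between receptions.

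Finally, we compare with the steady state described in [1, Sec. IV]. There, every controller has been controllable once and uses slotted Aloha with a common probability $\delta_{\rm C}$.

**Proposition 1.** *For every $\delta_{\rm C}\in[0,1]$, $T\ge v$ and $\nu\ge0$, slotted Aloha has $\bar D\ge(1-e^{-\lambda\pi\gamma^{2/\alpha}})\,2^v$.*

*Proof.* With probability $1-e^{-\lambda\pi\gamma^{2/\alpha}}$, some interferer has $g_{j0}\ge1$. Given such a $\Phi$, slots succeed independently with probability at most $\delta_{\rm C}(1-\delta_{\rm C}/2)\le1/2$. A block is then controllable with probability at most $T2^{-v}$, so $D_0\ge2^v$. ∎

## IV. Numerical Values of the Exponents

Table I evaluates Theorem 4 at three path-loss exponents, including the value $\alpha=3$ used in [1]. The entries are proved orders of growth in $v$, not simulation results.

**Table I. The two ends of the optimal trade-off**

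| Quantity | Class | $\alpha=3$ | $\alpha=4$ | $\alpha=6$ |
|---|---|---|---|---|
| Least control latency | all | $v^{5/3}$ | $v^{3/2}$ | $v^{4/3}$ |
| Least age at latency of that order | OL | $v$ | $v$ | $v$ |
| | FP | $v^{2/3}$ | $v^{1/2}\log^2v$ | $v^{2/3}$ |
| | PC | $v^{1/3}$ | $v^{1/2}$ | $v^{2/3}$ |
| Least control latency at bounded age | OL | $v^{8/3}$ | $v^{5/2}$ | $v^{7/3}$ |
| | FP | $v^{7/3}$ | $v^2\log^2v$ | $v^2$ |
| | PC | $v^2$ | $v^2$ | $v^2$ |

At $\alpha=3$ and bounded age, the exponential latency of Proposition 1 falls to order $v^{8/3}$ with a common clock alone. One interference reading per control block lowers it to $v^{7/3}$. Full knowledge of the geometry and central scheduling give no further gain in order. Power control lowers it to $v^2$, which no policy can beat.

The transition at $\alpha=4$ reflects which links pay for a run at fixed power. For $\alpha>4$, the integral $L_\alpha$ converges, and the nearest neighbors bear most of the age cost. For $\alpha<4$, most of it falls on the many links at distances of order $v^{1/\alpha}$.

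## V. Conclusion

We gave lower bounds on the trade-off between time-average age and control latency for all causal policies in a static Poisson network. With low noise and $v\le T\le2v$, distributed policies attain them up to constants in each of three policy classes. The constants are not optimized, so the results do not rank policies at a particular small $v$. Sharp constants, the joint dependence on density and run length, and schedulers that see the current fading are not covered here.

## Appendix A: Proof of Lemma 1

We use the convention $0\cdot\infty=0$. We claim that
$$\mathbb E[G_i(t)e^{H_i(t)}\mid\mathcal F_t]\le1,\qquad\mathbb E[G_i(t)e^{W_i(t)}\mid\mathcal F_t]\le1. \tag{4}$$
The first inequality follows from (1). For the second, we may assume $H_i(t)<\infty$, and we omit $t$.

In class FP, $G_j\le P_j$ and $P_i=1$. So $W_i\le H_i$, and the first inequality implies the second.

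In class PC, applying (1) to link $j$ gives $\mathbb P(G_j=1\mid\mathcal F_t)\le P_j/(g_{ij}P_i)$. Hence
$$\mathbb E[e^{w_{ji}G_j}\mid\mathcal F_t]=1+g_{ji}g_{ij}\,\mathbb P(G_j=1\mid\mathcal F_t)\le1+g_{ji}P_j/P_i .$$
The product of these bounds over $j\ne i$ is at most $e^{H_i}$. Conditional independence of the links now gives (4).

Multiply (4) over the slots of $J_k$ and apply Markov's inequality. Conditionally on $\mathcal F_{t_0+2^k}$, the probability that $i$ holds $J_k$ without being protected is at most $2e^{-K}=1/32$.

Let $u_k$ be the probability, given $\Phi$, that $i$ holds the first $2^k$ slots of the window. Then $u_0\le1$ and
$$u_{k+1}\le\mathbb P(i\text{ is protected on }J_k\mid\Phi)+u_k/32 .$$
Iterating proves the lemma. ∎

## Appendix B: Proof of Lemma 2

*(a)* Suppose that the disc contains $N$ protected controllers. Any two of them satisfy $|X_j-Y_i|\le2R+1\le3R$. Thus $g_{ij}$ and $g_{ji}$ are both at least $\gamma3^{-\alpha}/s$.

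In each slot of $J$ both powers are positive, and one of $P_i/P_j$ and $P_j/P_i$ is at least one. The two terms of (1) that belong to this pair therefore contribute, over $J$, at least
$$s\log(1+\gamma3^{-\alpha}/s)\ge\log(1+\gamma3^{-\alpha}).$$
Summing over pairs gives $\binom N2\log(1+\gamma3^{-\alpha})\le NK$, which bounds $N$.

*(b)* All sums below run over $j\ne i$ with $|X_j-X_i|\le R$. Write $\varphi_j=\varphi(|X_j-X_i|)$, and let $k_j$ be the number of successes of link $j$ in $J$.

These successes cut $J$ into at most $k_j+1$ stretches. On a stretch of length $\ell$, the ages are at least $1,2,\dots,\ell$. By convexity,
$$\sum_{t\in J}\Delta_j(t)\ge\frac{s^2}{2(k_j+1)}. \tag{5}$$

Both $g_{ij}$ and $g_{ji}$ are at least $\gamma2^{-\alpha}\varphi_j^\alpha$. Since $\log(1+ay)\ge y\log(1+a)$ for $y\in[0,1]$, we have $w_{ji}\ge c\varphi_j^\beta$ in either class. Protection and regularity then give
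$$\sum_j(k_j+1)\varphi_j^\beta\le K/c+c_2\le C.$$

The function $\varphi(r)^{\beta/2}\mathbf 1\{r\le R\}$ is a nonnegative mixture of the indicators $\mathbf 1\{r\le x\}$ with $1\le x\le R$. Regularity therefore gives $\sum_j\varphi_j^{\beta/2}\ge(c_1/\pi)L_\beta(s)$. By the Cauchy–Schwarz inequality,
$$\sum_j\frac1{k_j+1}\ge\frac{\big(\sum_j\varphi_j^{\beta/2}\big)^2}{\sum_j(k_j+1)\varphi_j^\beta}\ge cL_\beta(s)^2 .$$
Combining this with (5) proves (b). ∎

## Appendix C: Proof of Theorem 2

Use the windows of length $S$ from Theorem 1. Let $k$ be the number of transmissions of a link in a given window, and put $\mu=\mathbb E[k^{2/\alpha}\mid\omega]$. By (1) and the generating functional,
$$\mathbb P(0\text{ holds the window}\mid\omega)\le\mathbb P(k=S\mid\omega)\exp\Big(-\lambda\int\mathbb E\big[1-(1+\gamma|x|^{-\alpha})^{-k}\mid\omega\big]dx\Big).$$
If $k\ge1$ and $|x|^\alpha\le\gamma k$, then $1-(1+\gamma|x|^{-\alpha})^{-k}\ge1/2$. So the integral is at least $c\mu$. Also, $\mathbb P(k=S\mid\omega)\le\mu S^{-2/\alpha}$. The right side is therefore at most $S^{-2/\alpha}\mu e^{-c\mu}$.

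By Markov's inequality, $k\le(2\mu)^{\alpha/2}$ with conditional probability at least $1/2$. Hence
$$\mathbb E\Big[\frac1{k+1}\Bigm|\omega\Big]\ge\frac1{2(1+(2\mu)^{\alpha/2})}\ge\frac{\mu e^{-c\mu}}C .$$
Averaging over $\omega$, the typical link holds the window with probability at most $CS^{-2/\alpha}\,\mathbb E[1/(k+1)]$.

Let $a(t)$ be the sum of the deterministic numbers $\frac12S^2\,\mathbb E[1/(k+1)]$ over the windows in $[0,t)$. Then $\mathbb EN_0(t)\le CS^{-2-2/\alpha}a(t)$.

A link has at most $k$ successes in the window, and $k$ is independent of $\Phi$. So (5) gives $\bar A\ge\limsup_ta(t)/t$. Jensen's inequality and Fatou's lemma now yield
$$1/\bar D\le\mathbb E[1/D_0]\le\liminf_{t\to\infty}\mathbb EN_0(t)/t\le CS^{-2-2/\alpha}\bar A .\qquad∎$$

## Appendix D: Proof of Theorem 3

The policy is translation invariant, so we study link $0$. Write $r_j=|X_j|$, $g(r)=\gamma r^{-\alpha}$, $g_j=g(r_j)$ and $R=v^{1/\alpha}$. Integrals of radial functions are over the plane.

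Define
$$f(r)=\varphi(r)^\alpha\min\{\sqrt v,\varphi(r)^{-\alpha/2}\}\le1 .$$
Thus $f=\varphi^{\alpha/2}$ for $r\le R$, and $f=\sqrt v\,r^{-\alpha}$ for $r>R$. Since $L\ge\pi R^{2-\alpha/2}$, direct integration gives
$$\int f\le CL,\qquad v^{-1/2}\le\sigma L,\qquad\sigma\int\min(1,vg)\le C. \tag{6}$$

In all versions, a non-runner transmits with probability at most $1/2$ per slot. In the PC version, its mean power is at most $c_\eta/v$, where $c_\eta=1/(2-2\eta)\ge1$.

Put $Q=\prod_j(1-\min\{1/2,c_\eta g_j\})$. The generating functional gives $\mathbb E[1/Q]\le C$. Adding a point to $\Phi$ multiplies $1/Q$ by at most two. So the Mecke formula gives, for $u\ge0$,
$$\mathbb E\Big[Q^{-1}\sum_ju(r_j)\Big]\le C\int u. \tag{7}$$

### 1) Control latency

Let $b$ be the probability that link $0$ holds a control block, given $\Phi$ and that it is a runner. Condition further on the runner set and the readings $I_j$. These readings do not involve the fading at actuator $0$.

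By (1), the probability of holding the block is now a product. Noise contributes $e^{-\nu v}\ge e^{-1}$. Another runner $j$ contributes $(1+g_j)^{-v}$. A non-runner contributes $(1-e_j)^{v-1}\ge e^{-2ve_j}$, where $e_j\le1/2$ is the conditional mean of $g_jP_j/(1+g_jP_j)$.

Link $0$ is a runner and $|X_0-Y_j|\le r_j+2$. Hence $I_j\ge y_j:=\gamma h_{0j}(r_j+2)^{-\alpha}$. It follows that $ve_j\le z_j$, where $z_j=0$ for OL and
$$z_j=\frac{\min(1,g_j)}{2L\sqrt{\min\{1,y_j+1/v\}}}\ \text{ for FP},\qquad z_j=c_\eta g_j\mathbf 1\{y_j\le1\}\ \text{ for PC}.$$
Given $\Phi$, the runner marks and the $z_j$ are independent across $j$. Therefore
$$b\ge e^{-1}\prod_jF(r_j),\qquad F(r_j)=\sigma(1+g_j)^{-v}+(1-\sigma)\,\mathbb E[e^{-2z_j}\mid r_j].$$
Dropping the index, we have $1-F\le\sigma\min(1,vg)+\mathbb E\min(1,2z)$. We claim that $F\ge c$ and $\int(1-F)\le C$.

- For OL, both claims follow from $\sigma\le1/2$ and (6).
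- For FP, $\mathbb Eh^{-1/2}=\sqrt\pi$ gives $\mathbb Ez\le Cf(r)/L\le C$. Jensen's inequality gives $F\ge c$, and (6) bounds the integral.
- For PC, $z\le c_\eta\gamma$ when $r\ge1$. When $r<1$, $z=0$ with probability at least $e^{-3^\alpha/\gamma}$. So $F\ge c$. The integral is bounded by (6) and the integrability of $\min(1,2c_\eta g)$.

The generating functional now gives
$$\mathbb E[1/b]\le\exp\Big(1+\lambda\int(1/F-1)\Big)\le C.$$
Each cycle of $(m+1)v$ slots contains a controllable block with probability at least $\sigma b$. So $D_0\le(m+1)v/(\sigma b)$, which proves the bound on $\bar D$.

### 2) Age in freshness blocks

Given $\Phi$, freshness slots succeed independently with probability
$$p=\tfrac12e^{-\nu}\prod_j\Big(1-\frac{g_j}{2(1+g_j)}\Big)\ge\frac Q{2e}.$$
In particular, $\mathbb E[1/p]\le C$.

Suppose that slot $t$ is immediately preceded by $u$ freshness slots. The event $\Delta_0(t)>k$ requires $k\le t$ and failure in the previous $k$ slots. At least $\min(k,u)$ of these are freshness slots. If $k\ge2v$, at least $(k-v)/2\ge k/4$ are, because $m\ge1$. Summing over $k\ge0$,
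$$\mathbb E[\Delta_0(t)\mid\Phi]\le\frac1p+2v(1-p)^u+\frac4p .$$
The sum of this bound over the $mv$ freshness slots of a cycle is at most $7mv/p$. At the first slot $t_0$ of the next control block, $u\ge v$ and $v(1-p)^v\le1/p$. Hence $\mathbb E[\Delta_0(t_0)\mid\Phi]\le7/p$.

### 3) Age in control blocks

Condition on $\Phi$, the runner set and the first-slot fading. The remaining slots of the block then succeed independently with a common probability $q$. For $t$ in the block,
$$\Delta_0(t)\le\Delta_0(t_0)+\min\{\Delta_0(t),t-t_0\}.$$
The last term has conditional mean at most $\min(v,1/q)$. With part 2, this gives
$$\bar A\le C+\frac{\tau}{m+1},\qquad\tau=\mathbb E\min(v,1/q).$$
It remains to show that $\tau\le C\Psi_{\mathcal C}/v^{1+2/\alpha}$. For OL, this follows from $\tau\le v$.

For the other classes, let $\bar I=\sum_{j\ne0,\ j\text{ runner}}g_j$. Let $\mathcal B$ be the event that link $0$ is a runner, or $\bar I>1$, or $I_0>1$. Each of the last two events has probability at most $\sigma\lambda\int\min(1,g)$. So $\mathcal B$ contributes at most $C\sigma v$ to $\tau$.

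*Fixed power.* Outside $\mathcal B$, (1) gives $q\ge a_0e^{-\nu-\bar I}Q\ge e^{-2}a_0Q$. The map $y\mapsto\sqrt{\min(1,y)}$ is subadditive, and $\sqrt y\le v^{-1/2}+\sqrt v\,y$. With sums over runners,
$$\frac1{2vLa_0}\le2v^{-1/2}+\sum_{r_j\le R}\min\big(1,\sqrt{h_{j0}g_j}\big)+\sqrt v\sum_{r_j>R}h_{j0}g_j .$$
Given $\Phi$, the right side has mean at most $2v^{-1/2}+C\sigma\sum_jf(r_j)$, now summed over all $j\neq0$. By (6) and (7),
$$\tau\le C\sigma v+CvL(v^{-1/2}+\sigma L)\le Cv^{1-2/\alpha}L^2=\frac{C\Psi_{\rm FP}}{v^{1+2/\alpha}}.$$

*Power control.* Let $x=\min\{1,\bar I+1/v\}$. Outside $\mathcal B$, we have $x\ge\max(\bar I,\nu,1/v)$, and link $0$ draws $P_0\ge x$ with probability $1/(2vx^\eta)$.

Given such a draw, noise and runners together contribute a factor of at least $e^{-2}$ to the success probability. Non-runner $j$ contributes at least
$$1-\min\{1/2,\ c_\eta g_j/(vx)\}\ge1-\min\{1/2,\ c_\eta g_j\}.$$
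Thus $1/q\le2e^2vx^\eta/Q$. By subadditivity,
$$x^\eta\le v^{-\eta}+\sum_{j\ne0,\ j\text{ runner}}\min(1,g_j)^\eta .$$
Since $\eta>2/\alpha$, the function $\min(1,g)^\eta$ is integrable and $v^{-\eta}\le2\sigma$. By (7),
$$\tau\le C\sigma v\le\frac{C\Psi_{\rm PC}}{v^{1+2/\alpha}}.\qquad∎$$
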